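# Soft Margins vs Least Squares for Two Kinds of Invariant Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concept class has small *soft margin complexity* if some feature map classifies most of its examples with a large margin. Linial and Shraibman introduced this quantity under the name mc-rigidity. We determine it, up to a polynomial in the exponent and a constant factor in the error, for two large families of classes.

The first family consists of the classes $\{x\mapsto f(Wx)\}$, where $x$ is Gaussian in $\mathbb R^d$, $W$ is a projection to $k\le d/2$ dimensions, and $f$ is an arbitrary sign function. Such a class has quasi-polynomial soft margin complexity at every constant error if and only if, at every constant error, $f$ is approximated in $L_2$ by a polynomial of polylogarithmic degree. The quantitative bound holds for complexities up to $2^{d^{\Omega(1)}}$.

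The second family consists of the permutation-invariant sign matrices over a fixed alphabet. For these we prove a weakened form of the Linial–Shraibman rigidity conjecture, whose original form is false.

We also improve the known mc-rigidity of the Sylvester–Hadamard matrix for a range of subconstant errors. The lower bounds use a recent theorem of OpenAI on tensors placed in the plane, which we cite.

## 1. Introduction

Which concept classes can be learned by a large margin classifier, if we are free to choose the best feature map? Represent the class by an $N\times N$ sign matrix $A$. Its *margin complexity* $\mathrm{mc}(A)$ is the least $K$ for which there are unit vectors with $A(x,y)\langle\phi(x),\psi(y)\rangle\ge1/K$ for all $x,y$. Lower bounds on it follow from counting [3] and from the spectrum of $A$ [6].

A learner may, however, misclassify a few examples. Linial and Shraibman [11] therefore defined the *mc-rigidity* $\mathrm{mc}_r(A,l)$, the least margin complexity that can be reached by flipping at most $l$ entries. We write
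$$\mathrm{mc}_\delta(A)=\mathrm{mc}_r(A,\delta N^2).$$
They proved that $\mathrm{mc}(A)=\Omega(\sqrt N)$ implies $\mathrm{mc}_\delta(A)=\Omega(\sqrt{\log N})$ for some constant $\delta>0$. Their Conjecture 6.1 asserts that it implies $\mathrm{mc}_\delta(A)=\Omega(\sqrt N)$.

The difficulty is that a mistake has unit cost, however wrong the score. When large errors are charged more, the picture is clear. For symmetric classes, square loss is governed by the spectrum, and in Gaussian space by polynomial approximation [7, 8]. Polynomial approximation also governs agnostic statistical query learning in Gaussian space [5, 10]. These arguments do not extend to counting mistakes, an obstacle discussed by Kamath, Montasser and Srebro [8].

There has been recent progress for the $2^n\times2^n$ Sylvester–Hadamard matrix $H_n$, which represents the parities. Using work of OpenAI [13], Cao, Qi and Wang [4] proved that a constant fraction of its entries must change before its real rank drops to $2^{\sqrt n}$. Tomar [15] treats other Kronecker powers. For margins, Wunderlich [16] proved
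$$2^{\Omega(n^{1/4})}\le \mathrm{mc}_\delta(H_n)\le2^{O(\sqrt{n\log n})}$$
for fixed $0<\delta\le1/3$. The upper bound builds on Alman and Williams [1] and refutes Conjecture 6.1.

The qualitative question behind the conjecture remains. Can a class that is hard for spectral methods become *easy* once a few mistakes are allowed? We show that it cannot, for two families of classes that need have no algebraic structure.

Let $x$ be a standard Gaussian vector in $\mathbb R^d$. Let $W$ be an independent, uniformly random $k\times d$ matrix with orthonormal rows. A Borel function $f:\mathbb R^k\to\{\pm1\}$ defines the *multi-index class* of concepts $x\mapsto f(Wx)$. Let $\mathrm{mc}_\delta(f,d)$ be the infimum of those $K$ for which there are Borel maps $\phi,\psi$ into the unit sphere of $\ell_2$ with
$$\Pr\big[f(Wx)\langle\phi(x),\psi(W)\rangle<1/K\big]\le\delta .$$
The maps may depend on $f$, and they need not be smooth or respect any symmetry. Write $f^{\le D}$ for the projection of $f$ onto the polynomials of degree at most $D$ in Gaussian $L_2$, and put $f^{>D}=f-f^{\le D}$.

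**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold for all $1\le k\le d/2$, all $f$ as above, and all $\delta>0$.*

*(a) Let $K\ge2$ and $0<\epsilon\le1/2$, and suppose that $D=(\log K/\epsilon)^C$ is at most $d$. If $\mathrm{mc}_\delta(f,d)<K$, then*
$$\|f^{>D}\|_2\le2\sqrt\delta+\epsilon\qquad\text{and}\qquad\|f^{\le D}\|_2\ge1-2\delta-\epsilon .$$

*(b) For every $D\ge0$, if $\|f^{>D}\|_2^2\le\delta$, then $\mathrm{mc}_{5\delta}(f,d)\le2\delta^{-1/2}(d+1)^{D/2}$.*

Part (b) is least squares with the polynomial kernel. Part (a) says that, in the stated range, no feature map does more than quasi-polynomially better. The second inequality in (a) also limits weak learning. If $f$ is orthogonal to all polynomials of degree at most $D$, then a classifier with $\mathrm{mc}_\delta(f,d)<K$ has $\delta\ge(1-\epsilon)/2$.

We next consider finite matrices. A matrix indexed by $\Sigma^n\times\Sigma^n$ is *permutation-invariant* if it is unchanged when one permutation is applied to the coordinates of both strings. Examples include all Kronecker powers and all predicates of Hamming distance or intersection size. Let $\mathrm{rank}_\delta(A)$ be the least rank of a real matrix $L$ with $\mathbb E(A-L)^2\le\delta$. It can be read off the singular values of $A$.

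**Theorem 4.1.** *For every finite alphabet $\Sigma$ with $|\Sigma|\ge2$ there is a constant $C$ with the following property. Let $A$ be a permutation-invariant sign matrix on $\Sigma^n\times\Sigma^n$, and let $n,K\ge2$ and $0<\delta\le1/10$.*

*(a) If $\mathrm{mc}_\delta(A)\le K$, then $\log\mathrm{rank}_{5\delta}(A)\le(\log K)^4(\log n/\delta)^C$.*

*(b) $\mathrm{mc}_{7\delta}(A)=O(\delta^{-3}\,\mathrm{rank}_\delta(A))$.*

**Corollary 4.2.** *Fix $\Sigma$ and $c_1>0$, and let $N=|\Sigma|^n$. There is $\delta>0$ such that, for large $n$, every permutation-invariant sign matrix with $\mathrm{mc}(A)\ge c_1\sqrt N$ satisfies*
$$2^{\,n^{1/4}/(\log n)^{O(1)}}\le\mathrm{mc}_\delta(A)\le2^{O(\sqrt n\log n)} .$$

Both theorems come from one idea. We plant an inner product $S=\langle\alpha,\beta\rangle$ so that the pair (example, concept) moves along a known curve as $S$ varies. If the classifier is sensitive to motion along that curve, then logarithmically many random probes reveal $S$, or at least its residue modulo some integer. A few large margin classifiers cannot do this.

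Shifts of symmetric functions are used in a related way in the study of probabilistic degree [14]. For polynomial feature maps, Theorem 3.1(a) is closely related to Kane's bound on Gaussian noise sensitivity [9].

The hardness of residues comes from the next result. For a complex matrix $R$, let $\mathrm{fr}(R)$ be the least $r$ such that $R=P/Q$ entrywise, where $P$ and $Q$ have rank at most $r$ and $Q$ has no zero entry. Write $e(t)=e^{2\pi it}$.

**Theorem 5.1.** *Let $G=\mathbb Z_p^k$, where $p\ge2$ is any integer, and let $F(x,y)=e(\langle x,y\rangle/p)$. If $|R|\le1$ entrywise and $|\mathbb E\,R\overline F|\ge\mu>0$, then*
$$\log(2\,\mathrm{fr}(R))\ge(\mu/2)^C\sqrt{\log|G|},$$
*where $C$ is an absolute constant.*

The proof follows the plan of [16]. We replace its $2$-adic approximation by an exact identity. This removes all conditions on the size and integrality of the entries of $P$ and $Q$, and it works for every modulus. It also gives the following bound.

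**Theorem 5.2.** *For large $n$ and $2\le s\le\sqrt n$,*
$$\mathrm{mc}_{2^{-s}}(H_n)\ge2^{\Omega(n^{1/4}\sqrt s)} .$$

The previous bounds were $2^{\Omega(n^{1/4})}$ [16] and $2^{s-O(1)}$ [11, Theorem 5.1]. Theorem 5.2 exceeds both superpolynomially when $s\to\infty$ and $s=o(\sqrt n)$.

Section 2 collects the tools. Sections 3 and 4 treat the two families of classes. Section 5 proves Theorems 5.1 and 5.2 and uses nothing from Sections 3 and 4. Section 6 describes what remains open.

## 2. Background and notation

**Basic notation.** Logarithms are to base two, and $\log K/\epsilon$ means $(\log K)/\epsilon$. Expectations over matrix entries are uniform. Products and polynomials of matrices are taken entrywise, except where we speak of linear maps. A polynomial of degree $g$ in a matrix of rank $r$ has rank at most $(1+r)^g$.

The norm $\gamma_2(M)$ is the minimum of $\max_x|u_x|\max_y|v_y|$ over factorizations $M(x,y)=\langle u_x,v_y\rangle$. It is submultiplicative under entrywise products. If $|M|\ge1$ entrywise, then $\mathrm{mc}(\operatorname{sign}M)\le\gamma_2(M)$.

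**Votes.** For odd $U$, a *$U$-vote* is a function $\operatorname{sign}\sum_{i=1}^Ua_i(x)b_i(y)$, where all $a_i,b_i$ take values $\pm1$. Its margin complexity is at most $U$. Substituting $x=x(\alpha)$ and $y=y(\beta)$ in a $U$-vote gives a $U$-vote. The following rounding lemma is standard.

**Lemma 2.1.** *Let $\phi(x),\psi(y)$ be unit vectors, let $K\ge1$ and $0<\eta\le1/2$, and fix a distribution on pairs. There is a $U$-vote $B$, with $U=O(K^2\log(1/\eta))$, such that*
$$\Pr\big[|\langle\phi,\psi\rangle|\ge1/K\text{ and }B\ne\operatorname{sign}\langle\phi,\psi\rangle\big]\le\eta.$$

**Proof.** For a standard Gaussian $g$, the mean of $\operatorname{sign}\langle g,\phi\rangle\operatorname{sign}\langle g,\psi\rangle$ is $\frac2\pi\arcsin\langle\phi,\psi\rangle$. Take $U$ independent copies, apply Hoeffding's inequality to each pair, and fix a choice that is at least as good as the average. □

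**Rational approximation.** The next two lemmas go back to Newman [12] and to Beigel, Reingold and Spielman [2].

**Lemma 2.2.** *Let $M$ be a real matrix of rank at most $r$, where $r\ge1$. Let $\lambda>0$, $\rho\ge2$ and $0<\eta\le1/2$. There is a real matrix $R$ with $|R|\le1$ everywhere, with $|R-\operatorname{sign}M|\le\eta$ wherever $\lambda\le|M|\le\lambda\rho$, and with*
$$\log\mathrm{fr}(R)=O\big(\log\rho\,\log(1/\eta)\,\log(2r)\big).$$

**Proof.** Scale so that $\lambda=1$. Put $\Pi(t)=\prod_{j=0}^{\lceil\log\rho\rceil}(t+2^j)^{2l}$ and
$$R=\frac{\Pi(M)-\Pi(-M)}{\Pi(M)+\Pi(-M)} .$$
The polynomial $\Pi$ is nonnegative on $\mathbb R$ and positive on $[0,\infty)$. Hence the denominator is positive and $|R|\le1$. If $1\le t\le\rho$, then every ratio $|2^j-t|/(2^j+t)$ is at most $1$, and one of them is at most $1/3$. The error is therefore at most $2\cdot9^{-l}$. Take $l=O(\log(1/\eta))$. □

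**Lemma 2.3.** *Let $B_1,\dots,B_J$ be $U$-votes, and let $\Phi$ map $\{\pm1\}^J$ to the complex unit disc. There is a matrix $R$ with $|R|\le1$ and $|R-\Phi(B_1,\dots,B_J)|\le0.01$ everywhere, such that*
$$\log\mathrm{fr}(R)=O\big(J\log(2J)\log^2(2U)\big).$$

**Proof.** The sum defining $B_j$ has rank at most $U$ and absolute values in $[1,U]$. Lemma 2.2 gives $R_j=P_j/Q_j\in[-1,1]$ within $1/(100J)$ of $B_j$. Let $R$ be the multilinear extension of $\Phi$, evaluated at $R_1,\dots,R_J$.

This is the mean of $\Phi$ on independent signs with means $R_j$. Thus $|R|\le1$, and the error is at most $\sum_j|R_j-B_j|$. Over the denominator $\prod_jQ_j$, the numerator is a linear combination of $2^J$ products, each containing one of $P_j,Q_j$ for every $j$. □

**Prices of tensors.** A *placed tensor* is a complex tensor each of whose legs sits at a point of the Euclidean plane. A *wire with $L$ labels* is the tensor $\sum_{i=1}^Le_i\otimes e_i$, with one leg at each end of a segment.

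An operator on two registers is placed on a rectangle as follows. Its two inputs sit at the top corners, and each output sits below the corresponding input. The *swap* is the operator $Y:(x,y)\mapsto(y,x)$.

The next theorem is the one substantial result that we use without proof. It comes from [13, Theorems 5.8 and 8.1]. We use the formulation in [16, Section 3]. Part (iv) is [16, Lemma 3.1] with the divisible error set to zero.

**Theorem 2.4 (OpenAI).** *There is a function $\mathcal P$ from placed tensors to $\mathbb R\cup\{-\infty\}$, called the price, with the following properties.*

1. *A wire of length $s$ with $L$ labels has price $s\log L$. Also $\mathcal P(T\otimes T')\le\mathcal P(T)+\mathcal P(T')$.*
2. *A linear map applied to the legs at one point does not increase the price. This includes contracting legs and multiplying by a scalar.*
3. *If $T_1,\dots,T_l$ have the same format, on points whose convex hull has half-perimeter $s>0$, then $\mathcal P(\sum_iT_i)\le\max_i\mathcal P(T_i)+s\log l$.*
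4. *Place the swap $Y$ of two registers with $2^\ell$ labels, $\ell\ge1$, on a rectangle of height $3$ and width $0<w\le1$. If $X$ has entries in $2^{-6\ell}\mathbb Z$ and $\|X-Y\|_F\le\|Y\|_F/64$, then $\mathcal P(X)\ge2\ell\sqrt{9+w^2}-32$.*

We refer to these properties as (i)–(iv).

## 3. Soft margins and polynomial degree in Gaussian space

In this section we prove Theorem 3.1. Its main part is a statement about votes in which $f$ does not appear.

**Lemma 3.2.** *There is an absolute constant $C'$ with the following property. Let $k\le d/2$, let $B(x,W)$ be a $U$-vote, and put $\bar B(z)=\mathbb E[B\mid Wx=z]$. If $0<\epsilon\le1/2$ and $D=(\log(2U)/\epsilon)^{C'}\le d$, then $\|\bar B^{>D}\|_2^2\le\epsilon$.*

### 3.1. Proof of Lemma 3.2

Let $m=\lceil(\log(2U)/\epsilon)^{C_0}\rceil$, where $C_0$ is a large constant. Choose $C'$ so that $D\ge100m^4$. In particular $d\ge100m^2$. Suppose that $\|\bar B^{>D}\|_2^2>\epsilon$. We shall compute $H_m$ from a few $U$-votes.

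**Orbits.** The orthogonal group acts by $(x,W)\mapsto(Ox,WO^T)$. An orbit is determined by $z=Wx$ and $\rho=|x|^2-|z|^2$. Let $\bar B(z,\rho)$ be the mean of $B$ on this orbit, and set it to zero for $\rho<0$. Under our distribution, $z$ is standard Gaussian and $\rho$ is an independent $\chi^2_{d-k}$ variable. Thus $\bar B(z)=\mathbb E_\rho\bar B(z,\rho)$.

**A polynomial curve close to a circle.** Put $\Delta=m^{-2}$. Let $j\ge1$ be least with $m^j\ge\sqrt d$. For $s\in\{0,\dots,m\}$, define real numbers by
$$a_s+ib_s=r_se^{i\theta_s}=\sum_{l=0}^j\frac{(is\Delta)^l}{l!}.$$
This point is within $m^{-j-1}\le1/(m\sqrt d)$ of $e^{is\Delta}$. Hence
$$|r_s-1|\le\frac1{m\sqrt d},\qquad \frac\Delta2\le|\theta_s-\theta_{s'}|\le1\quad(s\ne s').\tag{3.1}$$

For $\alpha,\beta\in\{0,1\}^m$, let $S=\langle\alpha,\beta\rangle$. Define real vectors $u,v_1,v_2$ by
$$u(\alpha)=\bigoplus_{l=1}^jm^{-l}\alpha^{\otimes l},\qquad v_1(\beta)+iv_2(\beta)=\bigoplus_{l=1}^j\frac{i^l}{l!}\,m^{-l}\beta^{\otimes l}.$$
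Then $\langle u,v_1\rangle=a_S-1$ and $\langle u,v_2\rangle=b_S$. All three vectors have squared length at most $2/m$, and $v_1\perp v_2$. Their dimension is at most $2m^j\le2m\sqrt d\le d/5$.

**One probe.** Draw independent standard Gaussians $z,g\in\mathbb R^k$, a variable $\rho\sim\chi^2_{d-k}$, and a uniform orthogonal matrix $O$. Put $z_s=a_sz+b_sg$. By Chebyshev's inequality, with probability $1-O(1/d)$ we have
$$|z|^2\le d,\qquad|g|^2\le d,\qquad\rho\ge d/4.\tag{3.2}$$
If (3.2) fails, the probe answers $1$.

Otherwise, let $\Pi$ be the orthogonal projection onto the span of $z$ and $g$. Put $\gamma=\sqrt{9/10}$ and
$$V=(zv_1^T+gv_2^T)/\sqrt d.$$
The range of $V$ lies in that of $\Pi$, and $\|V\|^2\le4/m\le1/10$. So there is a $k\times2$ matrix $V'$ with $VV^T+V'V'^T=\Pi/10$. Define
$$W(\beta)=\big[\,I-(1-\gamma)\Pi\ \big|\ V\ \big|\ V'\ \big|\ 0\,\big],\qquad x(\alpha)=\big(z/\gamma,\ \sqrt d\,u,\ 0,\ x'\big).$$
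The last block is nonempty because $k\le d/2$. Choose $x'$ so that $|x(\alpha)|^2=|z|^2+\rho$. This is possible because $|z|^2/9+2d/m\le d/4$.

The rows of $W(\beta)$ are orthonormal, and $W(\beta)x(\alpha)=z_S$. The probe answers
$$b=B\big(Ox(\alpha),\,W(\beta)O^T\big).$$
For fixed random choices, $b$ is a $U$-vote in $(\alpha,\beta)$.

When (3.2) holds, the mean of $b$ over $O$ is $\bar B(z_S,\rho+|z|^2-|z_S|^2)$. The shift $|z|^2-|z_S|^2$ is a sum of $k$ independent terms, each with mean $O(1/(m\sqrt d))$ and variance $O(m^{-2})$. Its expected absolute value is therefore $O(\sqrt d/m)$.

The density of $\rho$ is unimodal with maximum $O(1/\sqrt d)$. A shift by $t$ thus changes its law by $O(|t|/\sqrt d)$ in total variation. It follows that, for every $\alpha,\beta$,
$$\mathbb E\,\big|\mathbb E[b\mid z,g]-\bar B(z_S)\big|=O(1/m).\tag{3.3}$$

**The probes distinguish all values of $S$.** Scaling a nondegenerate centred Gaussian vector in $l$ dimensions by a factor $r$ near $1$ changes its law by $O(|r-1|\sqrt l)$ in total variation. By (3.1),
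$$\mathbb E\,\bar B(z_s)^2=\|\bar B\|_2^2+O(1/m).$$

Now let $s\ne s'$, and put $t=\cos(\theta_s-\theta_{s'})$. Let $T_t$ be the Ornstein–Uhlenbeck operator, which multiplies the Hermite component of degree $l$ by $t^l$. Write $\bar B_r(z)=\bar B(rz)$. Then
$$\mathbb E\,\bar B(z_s)\bar B(z_{s'})=\langle\bar B_{r_s},T_t\bar B_{r_{s'}}\rangle\le\tfrac12\|\bar B_{r_s}\|_2^2+\tfrac12\|T_t\bar B_{r_{s'}}\|_2^2 .$$
The last squared norm is the mean of $\bar B(r_{s'}\zeta)\bar B(r_{s'}\zeta')$ over a $t^2$-correlated Gaussian pair $(\zeta,\zeta')$. By the scaling estimate in $2k$ dimensions, it equals $\|T_t\bar B\|_2^2+O(1/m)$.

Moreover $t^{2D}\le\exp(-D\Delta^2/4)\le1/2$, so our supposition gives $\|T_t\bar B\|_2^2\le\|\bar B\|_2^2-\epsilon/2$. Together with (3.3), this shows that for every $s'\ne S$,
$$\mathbb E[b\,\bar B(z_S)]-\mathbb E[b\,\bar B(z_{s'})]\ge\epsilon/4-O(1/m)\ge\epsilon/8 .$$

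Make $J=O(\epsilon^{-2}\log m)$ independent probes. Let $\hat S$ be the value of $s$ that maximizes the empirical mean of $b\,\bar B(z_s)$. By Hoeffding's inequality, $\hat S=S$ with probability at least $0.99$. Fix the random choices so that this holds for at least $99\%$ of the pairs $(\alpha,\beta)$.

Now $(-1)^{\hat S}$ is a function of $J$ fixed $U$-votes, and it agrees with $H_m$ on those pairs. Lemma 2.3 and Theorem 5.1 give
$$\sqrt m=O\big(J\log(2J)\log^2(2U)\big)=O\big(\epsilon^{-3}\log^2m\,\log^2(2U)\big).$$
This is false when $C_0$ is large. □

### 3.2. Proof of Theorem 3.1

(a) Apply Lemma 2.1 with $\eta=\epsilon^2/16$. We obtain a $U$-vote $B$ that differs from $f(Wx)$ with probability at most $\delta+\eta$. If $C$ is large enough, Lemma 3.2 with $\epsilon^2/4$ in place of $\epsilon$ gives $\|\bar B^{>D}\|_2\le\epsilon/2$.

Conditional expectation is a contraction, so
$$\|f-\bar B\|_2\le2\sqrt{\delta+\eta}\le2\sqrt\delta+\epsilon/2 .$$
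This proves the first inequality. The second follows from
$$1-2\delta-2\eta\le\langle f,\bar B\rangle\le\|f^{\le D}\|_2+\epsilon/2 .$$

(b) Let $\phi_0(x)$ list the orthonormal Hermite polynomials of degree at most $D$ on $\mathbb R^d$. Then $\mathbb E|\phi_0|^2\le(d+1)^D$. We can write $f^{\le D}(Wx)=\langle\phi_0(x),\psi_0(W)\rangle$ with $|\psi_0|\le1$.

By Markov's inequality, outside a set of measure $5\delta$ we have both $|\phi_0|^2\le(d+1)^D/\delta$ and $f\cdot f^{\le D}\ge1/2$. Normalizing the two vectors gives the claimed margin. □

## 4. Permutation-invariant sign matrices

Let $\Sigma=\{0,\dots,q-1\}$. Constants in this section may depend on $q$. The *type* of a pair $(x,y)$ is the array $\tau$ with $\tau_{ab}=|\{i:(x_i,y_i)=(a,b)\}|$. Write $[a,b]$ for the unit array at $(a,b)$. The *basic moves* are
$$v_{ab}=[a,b]+[0,0]-[a,0]-[0,b]\qquad(a,b\ne0).$$
They preserve the letter counts of both strings. For a matrix $B$, let $\bar B(\tau)$ be its mean on the pairs of type $\tau$. Set $\bar B=0$ on integer arrays that are not types.

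The type of a uniform pair is almost invariant under short moves:
$$d_{\mathrm{TV}}(\tau,\ \tau+sv_{ab})=O(|s|/\sqrt n).\tag{4.1}$$
By the triangle inequality it suffices to check $s=1$. The distance is then the mean of
$$\Big(1-\frac{\tau_{a0}\tau_{0b}}{(\tau_{ab}+1)(\tau_{00}+1)}\Big)_+ .$$
This is $O(1/\sqrt n)$, since each count has mean $n/q^2$ and variance $O(n)$.

The counterpart of Lemma 3.2 says that $\bar B$ varies slowly. There is one new difficulty. The function $\bar B$ might be nearly periodic, in which case the probes cannot recover $S$ itself.

**Lemma 4.3.** *Let $B$ be a $U$-vote on $\Sigma^n\times\Sigma^n$, and let $0<\epsilon\le1/2$. There is $D_0$, with $1/\epsilon\le D_0\le\log^2(2U)(\log n/\epsilon)^{O(1)}$, such that*
$$\mathbb E\big(\bar B(\tau+\Delta v)-\bar B(\tau)\big)^2\le3\epsilon$$
*for every basic move $v$ and every integer $1\le\Delta\le\sqrt n/D_0$.*

**Proof.** Choose large constants $C_1,\dots,C_6$ in this order, and put
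$$P=\lceil C_1\log n/\epsilon\rceil,\qquad\eta=\frac\epsilon{C_2P},\qquad J=\lceil C_3\eta^{-2}\log n\rceil,$$
$$k=\lceil C_4J\log(2J)\log^2(2U)\rceil^2,\qquad Z=6P\sqrt k,\qquad T=\lceil C_5Z/\eta\rceil,\qquad D_0=C_6T/\epsilon .$$
Suppose that the conclusion fails for $v=v_{ab}$ and $\Delta$. Note that $1\le T\Delta\le\epsilon\sqrt n/C_6$.

*A rough segment.* Put $g(t)=\bar B(\tau+t\Delta v)$. By (4.1), the mean over $\tau$ of
$$\frac1T\sum_{t=1}^{T-1}(g(t+1)-g(t))^2$$
is at least $2\epsilon$. Types with an entry below $n/(2q^2)$ contribute $O(1/n)\le\epsilon$. So we can fix a type $\tau$ with no such entry for which the displayed quantity is at least $\epsilon$.

Let $g_0$ equal $g$ on $\{1,\dots,T\}$ and zero elsewhere. By Parseval's identity there is a measure $\sigma$ on $\mathbb R/\mathbb Z$, of mass at most $1$, such that
$$\omega(s):=\frac1T\sum_{t\in\mathbb Z}(g_0(t+s)-g_0(t))^2=\int|e(\xi s)-1|^2\,d\sigma(\xi).$$
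Since $\omega(1)\ge\epsilon$, the frequencies with $|e(\xi)-1|^2\ge\epsilon/2$ have mass at least $\epsilon/8$. Each is at distance more than $1/P$ from the integers.

Dirichlet's theorem gives, for each such $\xi$, a reduced fraction $u/p$ with
$$2\le p\le P,\qquad|\xi-u/p|\le1/(pP).$$
Fix a denominator $p$ that serves a set $\Xi$ of frequencies with $\sigma(\Xi)\ge\epsilon/(8P)$.

*Planting.* For $\alpha,\beta\in\mathbb Z_p^k$, let $S_0=\sum_i(\alpha_i\beta_i\bmod p)$, with residues in $\{0,\dots,p-1\}$. Let $s_0$ be an integer nearest to $\mathbb ES_0$, and put $S=S_0-s_0$. By Chebyshev's inequality, $|S|\le6p\sqrt k\le Z$ with probability at least $0.99$.

The matrix $S_0$ is a sum of $m\le kp^2$ products of a bit depending on $\alpha$ and a bit depending on $\beta$. These products are $\mathbf 1[\alpha_i=c]\,\mathbf 1[(c\beta_i\bmod p)\ge l]$ for $1\le l<p$.

Encode each product on three coordinates. The row string is $(a,0,0)$ if its bit is $1$, and $(0,a,0)$ otherwise. The column string is $(b,0,0)$ if its bit is $1$, and $(0,0,b)$ otherwise. The resulting type is $\tau_0=[a,0]+[0,b]+[0,0]$, plus $v$ if the product is $1$.

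Repeat each triple $\Delta$ times. Given $t\in\{1,\dots,T\}$, append a fixed pair of strings of type
$$\tau-m\Delta\tau_0+(t-s_0)\Delta v.$$
This array is nonnegative, because $s_0\le m\le T^2$ and $T^2\Delta\le n/C_6^2$. The total type is $\tau+(t+S)\Delta v$.

A probe chooses $t$ uniformly, permutes the $n$ coordinates at random, and reads $B$. Given $t$, its answer has mean $g(t+S)$. For fixed random choices, the answer is a $U$-vote in $(\alpha,\beta)$.

*Decoding.* Make $J$ probes, with shifts $t_j$ and answers $B_j$. Let $\hat S$ minimize $\sum_j(B_j-g(t_j+s))^2$ over the integers $|s|\le Z$. If $|S|\le Z$, then Hoeffding's inequality shows that, with probability at least $0.99$,
$$\frac1T\sum_{t=1}^T\big(g(t+S)-g(t+\hat S)\big)^2\le\eta .$$
In that case $\omega(\hat S-S)\le\eta+16Z/T\le2\eta$. The $\sigma$-average of $|e(\xi\hat S)-e(\xi S)|^2$ over $\Xi$ is then at most $16\eta P/\epsilon\le0.01$.

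We can therefore fix $\xi\in\Xi$ and the random choices so that
$$\mathbb E_{\alpha,\beta}|e(\xi\hat S)-e(\xi S)|\le0.14 .$$
Let $R_1$ be the approximation to $e(\xi\hat S)$ given by Lemma 2.3.

*Rounding the frequency.* Put $\theta=\xi-u/p$. For $|s|\le6p\sqrt k$ we have $|\theta s|\le6\sqrt k/P$. On this range, a Taylor polynomial $\pi(s)$ of degree $O(1+\sqrt k/P)$ is within $0.001$ of $e(-\theta s)$. Put
$$R_2=\frac{2\pi(S)}{1+|\pi(S)|^2}.$$
Then $|R_2|\le1$ and $\mathbb E|R_2-e(-\theta S)|\le0.03$. Since $S$ has rank at most $kp+1\le n$, we have $\log\mathrm{fr}(R_2)=O((1+\sqrt k/P)\log n)$.

The product $R_1R_2$ has correlation at least $0.8$ with $e(uS/p)$. Up to a constant phase and a permutation of rows, the latter is the matrix $F$ of Theorem 5.1. Hence
$$\sqrt k=O\big(J\log(2J)\log^2(2U)+\log n+\sqrt k\,(\log n)/P\big).$$
This contradicts the choice of $C_1$ and $C_4$. □

**Lemma 4.4.** *In the setting of Lemma 4.3, there is a real matrix $L$ with $\mathbb E(\bar B-L)^2=O(\epsilon)$ and*
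$$\log\operatorname{rank}L\le\log^4(2U)(\log n/\epsilon)^{O(1)}.$$

**Proof.** Put $h=\sqrt n/D_0$ and $\theta=1/(\epsilon h)$. If $\theta\ge1/2$, then $n\le4D_0^2/\epsilon^2$, and we may take $L=\bar B$. Assume from now on that $\theta<1/2$.

Apply Lemma 4.3 to one basic move at a time, using (4.1) to shift the starting point. For all integers $s_{ab}$ with $|s_{ab}|\le h$, this gives
$$\mathbb E\Big(\bar B\big(\tau+\textstyle\sum s_{ab}v_{ab}\big)-\bar B(\tau)\Big)^2=O(\epsilon).$$

Let $\tilde B(\tau)$ be the mean of $\bar B(\tau+\sum s_{ab}v_{ab})$, where the $s_{ab}$ are independent with the Fejér distribution
$$\Pr[s]=\theta\Big(\frac{\sin\pi\theta s}{\pi\theta s}\Big)^2 .$$
Its mass outside $[-h,h]$ is $O(\epsilon)$. Thus $\mathbb E(\bar B-\tilde B)^2=O(\epsilon)$.

The Fourier transform of this distribution is supported in $[-\theta,\theta]$. Once the letter counts of $x$ and $y$ are fixed, a type is determined by $(\tau_{ab})_{a,b\ne0}$. Fourier inversion in these coordinates gives
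$$\tilde B(x,y)=\int_{[-\theta,\theta]^{(q-1)^2}}c_\xi(x,y)\prod_{i=1}^ne(\xi_{x_iy_i})\,d\xi ,$$
where $\xi_{a0}=\xi_{0b}=0$. The coefficient $c_\xi$ depends only on the letter counts, and $|c_\xi|\le(n+1)^{q^2}$.

Each factor $e(\xi_{x_iy_i})$ has modulus one and variance $\nu\le40\theta^2$. Write it as its mean plus a centred part, expand the product, and keep the terms with at most $l$ centred factors. By orthogonality the squared error is $\Pr[\mathrm{Bin}(n,\nu)>l]$. This is at most $2^{-l}$ when $l\ge240n\theta^2$.

So for some $l=O(D_0^2/\epsilon^2+\log(n/\epsilon))$, truncation changes the integral by at most $\epsilon$ in $L_2$. Let $L$ be the real part of the result. Every column of $L$ is a linear combination of functions that test the letter counts of $x$ and at most $l$ of its coordinates. Hence $\operatorname{rank}L\le(n+1)^q(nq+1)^l$. □

**Proof of Theorem 4.1.** (a) By Lemma 2.1, some $U$-vote $B$ with $U=O(K^2\log(1/\delta))$ differs from $A$ on at most a $1.05\delta$ fraction of the entries. Averaging over permutations fixes $A$ and is a contraction, so $\mathbb E(A-\bar B)^2\le4.2\delta$. Apply Lemma 4.4 with $\epsilon$ a small constant multiple of $\delta$.

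(b) Let $r=\mathrm{rank}_\delta(A)$, and let $L$ be the singular value decomposition of $A$ truncated to rank $r$. Then $L(x,y)=\langle u_x,v_y\rangle$ with $\mathbb E|u_x|^2=\mathbb E|v_y|^2\le\sqrt r$. Outside a $6\delta$ fraction of the entries, we have $AL\ge1/2$ and $|u_x|^2,|v_y|^2\le\sqrt r/\delta$. Apply Lemma 2.1 with $K=2\sqrt r/\delta$ and $\eta=\delta$. □

**Proof of Corollary 4.2.** Let $\nu$ be the sum of the singular values of $A$, divided by $N$. Then $A(x,y)=\langle u_x,v_y\rangle$ with $\mathbb E|u_x|^2=\mathbb E|v_y|^2=\nu$.

For any $\rho>0$, at most $\rho N$ rows and $\rho N$ columns have vectors of squared length above $\nu/\rho$. Factoring those rows and columns trivially gives
$$c_1\sqrt N\le\mathrm{mc}(A)\le\gamma_2(A)\le\nu/\rho+2\sqrt{\rho N}.$$
Taking $\rho=c_1^2/16$, we get $\nu\ge c_1^3\sqrt N/32$. On the other hand, Cauchy–Schwarz gives
$$\nu\le\sqrt{\mathrm{rank}_{5\delta}(A)}+\sqrt{5\delta N}.$$
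For small $\delta$ it follows that $\mathrm{rank}_{5\delta}(A)=\Omega(N)$. Theorem 4.1(a) now gives the lower bound.

The upper bound is the interpolation argument of [1]. With probability $1-\delta$, the type lies in a box of side $O(\sqrt n)$. Newton interpolation on this box expresses $(A-1)/2$ as an integer-valued polynomial $M$ of degree $O(\sqrt n)$ in the counts. Its coefficients in the binomial basis have size $2^{O(\sqrt n)}$.

Each count has $\gamma_2$ norm at most $n$, so $\gamma_2(2M+1)\le n^{O(\sqrt n)}$. The matrix $2M+1$ has odd entries, and it equals $A$ whenever the type is in the box. □

## 5. Lower bounds for character tables

We first free Theorem 2.4(iv) from its bound on denominators.

**Lemma 5.3.** *Place the swap $Y$ of two registers with $L\ge2$ labels on a rectangle of height $3$ and width $0<w\le1$. If $X$ has rational entries and $\|X-Y\|_{\mathrm{op}}\le1/100$, then*
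$$\mathcal P(X)\ge2\sqrt{9+w^2}\,\log L-40 .$$

**Proof.** Restrict all four legs to the same $2^\ell$ labels, where $\ell=\lfloor\log L\rfloor$. Multiply by a rational scalar close to $1$ that makes every entry dyadic. The relative Frobenius error is still below $1/64$.

Now tensor with an exact swap on $2^{\ell'}$ labels. The relative error is unchanged, and for large $\ell'$ the entries lie in $2^{-6(\ell+\ell')}\mathbb Z$. By (i), the added swap costs at most $2\ell'\sqrt{9+w^2}$. So (iv) gives $\mathcal P(X)\ge2\ell\sqrt{9+w^2}-32$. □

For a matrix $M$, let $\mathsf C(M)$ be the diagonal operator that multiplies the basis vector $(x,y)$ by $M(x,y)$. The next lemma shows that division is cheap in tensor powers.

**Lemma 5.4.** *Let $R$ be a $G\times G$ matrix with $\mathrm{fr}(R)\le r$. Put $n=\log|G|$, let $0<w\le1$, and set*
$$E=nw^2,\qquad\kappa=2^{\lceil80E+40\rceil}.$$
*Let $t\to\infty$ through multiples of $20|G|^2$. On a rectangle of height $1$ and width $w$,*
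$$\mathcal P\big(\mathsf C(R^{\otimes t})\big)\le t\big(2n+E/20+w(\kappa+1)\log(2r)+2\big)+o(t).$$

**Proof.** Write $R=P/Q$. An entry of $R^{\otimes t}$ is indexed by a word $z$ of length $t$ over the alphabet $\Omega=G\times G$. Let $c_a$ count the occurrences of the letter $a$ in $z$.

*An identity for the reciprocal.* Define $h_j(z)$ by the formal series
$$\prod_{i=1}^t(1-uQ(z_i))^{-1}=\sum_{j\ge0}h_j(z)u^j .$$
Let $\mathbf d=(d_a)$ be any integer vector with $d_a\ge c_a$ for all $a$, and put $|\mathbf d|=\sum_ad_a$. Multiplying the series by $\prod_a(1-uQ(a))^{d_a}$ gives a polynomial of degree $|\mathbf d|-t$. Its leading coefficient is $\prod_a(-Q(a))^{d_a-c_a}$. Comparing coefficients yields
$$\prod_{i=1}^tQ(z_i)^{-1}=\sum_{j\ge0}\lambda_j(\mathbf d)\,h_j(z),\tag{5.1}$$
where
$$\lambda_j(\mathbf d)=(-1)^t\prod_a(-Q(a))^{-d_a}\cdot\big[u^{|\mathbf d|-t-j}\big]\prod_a(1-uQ(a))^{d_a}.$$
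These coefficients depend on $\mathbf d$ but not on $z$.

Put $c_*=\kappa t/|\Omega|$, and use (5.1) with $d_a=\max(c_a,c_*)$. Only indices $j\le\kappa t$ then occur. Let $T_j(z)=h_j(z)\prod_iP(z_i)$. The polynomial $h_j$ has at most $2^{t+j}$ monomials, so
$$\operatorname{rank}T_j\le(2r)^{t+j}\le(2r)^{(\kappa+1)t}.$$

*Locating the dependence on $\mathbf d$.* Call a letter *heavy* if $c_a>c_*$. For $I'\subseteq[t]$, let $\mathbf d(I')$ be the vector formed by the same rule from the counts in $z_{I'}$. Put
$$g_{j,I}=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\lambda_j(\mathbf d(I')).$$
This depends only on $z_I$. By Möbius inversion,
$$R^{\otimes t}=\sum_{j\le\kappa t}\ \sum_{I\subseteq[t]}g_{j,I}\,T_j .\tag{5.2}$$
If some position $i\in I$ carries a letter that is not heavy, then adding or removing $i$ never changes $\mathbf d(I')$. In that case $g_{j,I}=0$.

So the terms of (5.2) with $|I|>t/20$ sum to a matrix $Z$ that is supported on words with more than $t/20$ heavy positions. A word has fewer than $|\Omega|/\kappa$ heavy letters. A union bound over the set of heavy letters and over $t/20$ positions shows that the support of $Z$ has density at most
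$$2^{|\Omega|}\,2^t\,\kappa^{-t/20}\le2^{-4Et}.$$

*Prices.* We use the networks of [16, Lemma 5.2]. Consider a term $g_{j,I}T_j$ with $|I|\le t/20$. Send the coordinates outside $I$ straight down the two sides. Connect the coordinates in $I$ from all four corners to the centre, where a local map equates inputs with outputs and multiplies by $g_{j,I}$. A wire along the top carries the index of a rank decomposition of $T_j$. The price is at most
$$2n(t-|I|)+2n|I|\sqrt{1+w^2}+w(\kappa+1)t\log(2r)\le t\big(2n+E/20+w(\kappa+1)\log(2r)\big).$$

For $Z$, put a wire on the central vertical segment of length $1/2$, with one label for each entry in the support. Each endpoint sends the row and column of that entry to its two nearest corners, and one endpoint multiplies by the entry. The price is at most
$$\tfrac12(2nt-4Et)+nt\sqrt{1+4w^2}\le2nt .$$

There are at most $(\kappa t+1)2^t+1$ summands, and the rectangle has half-perimeter at most $2$. By (iii), adding them costs $2t+o(t)$. □

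### 5.1. Proof of Theorem 5.1

Put $n=\log|G|$, $r=\mathrm{fr}(R)$, $\beta=\log(2/\mu)\ge1$ and $E=160\beta$. If $n<E$, the claim is trivial for large $C$. Otherwise let $w=\sqrt{E/n}$, and take $\kappa$ and $t$ as in Lemma 5.4.

Write $F_t=F^{\otimes t}$. As in [1], define the *signed translate* of a matrix $M$ by $(u,v)$ to be
$$M(x+u,y+v)\,\frac{F_t(x,y)}{F_t(x+u,y+v)} .$$
The last factor has rank one, so a signed translation acts on $\mathsf C(M)$ by local maps.

At every entry, a random signed translate of $R^{\otimes t}$ has modulus at most $1$ and mean $\mu_0^tF_t$, where $\mu_0=\mathbb E\,R\overline F$. Average $\lceil(2/\mu)^{2t}\rceil$ independent translates and divide by $\mu_0^t$. By Hoeffding's inequality and a union bound, some choice gives a matrix $F'$ with $\max|F'-F_t|=o(1)$. By Lemma 5.4 and (iii),
$$\mathcal P(\mathsf C(F'))\le t(2n+\chi)+o(t),\qquad\chi=E/20+w(\kappa+1)\log(2r)+2+4\beta .$$

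Conjugating $\mathsf C(F_t)$ by the Fourier transform of one register adds or subtracts the other register. The three steps
$$(x,y)\mapsto(x,x+y)\mapsto(-y,x+y)\mapsto(-y,x)$$
therefore express the swap $Y$ on $G^t\times G^t$ through three copies of $\mathsf C(F_t)$ and unitaries on single registers. Replace each copy by $\mathsf C(F')$, and stack the three rectangles. We obtain an operator $X$ with $\|X-Y\|_{\mathrm{op}}=o(1)$ and
$$\mathcal P(X)\le3t(2n+\chi)+o(t).$$

This price bound depends only on the form of the construction. It survives a small perturbation of the rank factors of $P$ and $Q$, of the scalars, and of the maps on single registers. We may thus assume that all these data lie in $\mathbb Q(i)$. The conjugate $\overline X$ has the same form.

Hence $(X+\overline X)/2$ has rational entries, is close to $Y$, and satisfies the same price bound up to an additive constant. Apply Lemma 5.3, divide by $t$, and let $t\to\infty$. This gives
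$$3\chi\ge2n\big(\sqrt{9+w^2}-3\big)=\frac{2E}{\sqrt{9+w^2}+3}\ge\frac{3E}{10}.$$
Since $E=160\beta$ and $\beta\ge1$, it follows that $w(\kappa+1)\log(2r)\ge2\beta$. Finally $w=\sqrt{160\beta/n}$ and $\kappa=2^{O(\beta)}$, so $\log(2r)\ge2^{-O(\beta)}\sqrt n$. □

**Remark.** For $p=2$ and fixed $\mu<1$, the bound is optimal up to a logarithmic factor. By [1], for every fixed error some matrix $L$ of rank $2^{O(\sqrt n\log n)}$ equals $H_n$ outside that fraction of entries. Take $R=2L/(1+L^2)$.

### 5.2. Proof of Theorem 5.2

Let $K=\mathrm{mc}_{2^{-s}}(H_n)$. By Lemma 2.1 there is a matrix $M$ of rank at most $U=O(K^2s)$, with $1\le|M|\le U$, whose sign differs from $H_n$ on at most a $\frac98\,2^{-s}$ fraction of the entries.

If $s$ is bounded by a constant, Lemma 2.2 and Theorem 5.1 give $\log^2(2U)=\Omega(\sqrt n)$, which suffices. So assume that $s$ is large. We use the small error to shrink the range of typical scores.

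For $0\le i\le I=\lfloor s/10\rfloor-1$, let $Z_i$ be the sum of $1024^i$ independent uniform entries of $|M|$. Let $m_i$ be its least median. Then $1\le m_0\le\dots\le m_I\le2^sU$. So for some $0<i<I$,
$$\log(m_{i+1}/m_{i-1})=O\big((s+\log U)/s\big).$$
Each $Z_{j+1}$ is a sum of $1024$ independent copies of $Z_j$. Hence
$$\Pr[Z_i<m_{i-1}]\le2^{-1024},\qquad\Pr[Z_i\le m_{i+1}]\ge2^{-1/1024}>0.999 .$$

Let $M'$ be the sum of $1024^i$ independent signed translates of $M$, taken with respect to $H_n$. At any entry, all the summands have the correct sign with probability at least $0.998$. So for some choice, $H_nM'\in[m_{i-1},m_{i+1}]$ on $99\%$ of the entries. Also $\operatorname{rank}M'\le2^sU$.

Lemma 2.2 and Theorem 5.1 now give
$$(s+\log U)^2/s=\Omega(\sqrt n).$$
This proves the theorem for $s\le c\sqrt n$, where $c$ is a small constant. The remaining range follows because $\mathrm{mc}_{2^{-s}}$ is nondecreasing in $s$. □

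## 6. Discussion and open problems

Our results do not settle the qualitative question for arbitrary matrices. The proofs use symmetry to plant an inner product, and they say nothing about Paley matrices, for example. We propose the following replacement for Conjecture 6.1 of [11].

**Conjecture 6.1.** *For every $c_1>0$ there are $\delta,c>0$ such that, for large $N$, every $N\times N$ sign matrix with $\mathrm{mc}(A)\ge c_1\sqrt N$ satisfies $\mathrm{mc}_\delta(A)\ge2^{(\log N)^c}$.*

Corollary 4.2 proves this for permutation-invariant matrices over a fixed alphabet, with any $c<1/4$. Three further questions remain.

- **The exponent.** The exponent $4$ in Theorem 4.1(a) cannot be lowered below $2$, as $H_n$ shows. We do not know its true value. Likewise, Theorem 3.1 does not distinguish polynomial from quasi-polynomial margin complexity.
- **Irrelevant directions.** The proof of Theorem 3.1 hides the planted instance in directions on which the concept does not depend. Does the theorem hold for $k=d$?
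- **Dimension in place of margin.** We use the margin to bound both the rank of the score and the number of scales on which it lives. Theorem 5.1 needs no such bound on scales for ratios, but we cannot remove it for signs. Do Theorems 3.1 and 4.1 hold for dimension complexity?

## References

[1] Alman, J. and Williams, R. (2017) Probabilistic rank and matrix rigidity. In *Proc. 49th ACM STOC*. arXiv:1611.05558.

[2] Beigel, R., Reingold, N. and Spielman, D. (1995) PP is closed under intersection. *J. Comput. Syst. Sci.* **50** 191–202.

[3] Ben-David, S., Eiron, N. and Simon, H. U. (2002) Limitations of learning via embeddings in Euclidean half spaces. *J. Machine Learning Research* **3** 441–461.

[4] Cao, Y., Qi, H. and Wang, H. (2026) Separating $\mathsf{PH}^{cc}$ from $\mathsf{PSPACE}^{cc}$ via Walsh–Hadamard rigidity. arXiv:2612.21418.

[5] Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021) The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *Proc. 34th COLT*.

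[6] Forster, J. (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* **65** 612–625.

[7] Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021) Linearized two-layers neural networks in high dimension. *Ann. Statist.* **49** 1029–1054.

[8] Kamath, P., Montasser, O. and Srebro, N. (2020) Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *Proc. 33rd COLT*. arXiv:2003.04180.

[9] Kane, D. M. (2011) The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* **20** 389–412.

[10] Klivans, A., O'Donnell, R. and Servedio, R. (2008) Learning geometric concepts via Gaussian surface area. In *Proc. 49th IEEE FOCS*.

[11] Linial, N. and Shraibman, A. (2009) Learning complexity vs communication complexity. *Combin. Probab. Comput.* **18** 227–245.

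[12] Newman, D. J. (1964) Rational approximation to $|x|$. *Michigan Math. J.* **11** 11–14.

[13] OpenAI (2026) Manuscript on Euclidean spectral points of tensors, cited as [Ope26a] in [4] and [16]. Used here in the form stated in [16, Section 3].

[14] Srinivasan, S., Tripathi, U. and Venkitesh, S. (2019) On the probabilistic degrees of symmetric Boolean functions. In *Proc. 39th FSTTCS*.

[15] Tomar, T. S. (2026) Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720.

[16] Wunderlich, H. (2026) Inner product is hard for randomized PP protocols. arXiv:2612.35214.
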